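# The Largest Linear Families of Functions With a Given Number of Local–Nonglobal Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract:** Martínez proved that a quadratic function on a sphere has at most one local–nonglobal minimizer. We determine how large a linear family of objective functions can be when ℓ such minimizers are allowed. Consider a linear family of $C^2$ functions, containing the constants, on a closed subset of a $d$-dimensional manifold. Suppose that some member has a unique, nondegenerate global minimizer, and that every member with a nondegenerate local minimizer is coercive and has at most ℓ local–nonglobal minimizers. Then the family has dimension at most $(d+1)(d+2)/2+\ell(d+1)$, and this value is attained for all $d$ and ℓ. We also study equality for analytic families which embed a connected manifold of dimension $d\ge2$. For $\ell\ge1$, an extremal family consists of the quadratic forms on a variety of minimal degree $\ell+1$, divided by a fixed one. For $\ell\ge2$ it is unique up to a weight depending on one variable, and the manifold cannot be compact.

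## 1. Introduction

Our subject is the family of problems

$$\text{Minimize } f(x)\quad \text{s.t. } x\in\Omega, \tag{1.1}$$

where $\Omega$ is a closed subset of a $C^2$ manifold $M$ of dimension $d\ge1$, and $f$ ranges over a finite-dimensional linear space $V$ of functions on $\Omega$. We assume that $V$ contains the constants and that its members are restrictions of $C^2$ functions on $M$.

When $\Omega$ is a sphere and $V$ is the space of quadratic functions, Martínez [12] showed that (1.1) has at most one local–nonglobal (LNG) minimizer. The interest of such a bound is that it leaves a short list of candidates for problems with further constraints. This is how it is used in [2, 3]. The optimality conditions of [12] were completed in [14], and the number of LNG minimizers has been studied for regularized subproblems [9, 13] and for a general quadratic constraint [1].

Each of these papers fixes a family and counts minimizers. Here we fix the number of minimizers and ask for the largest family.

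A local minimizer $p$ of $f$ is *nondegenerate* if, in a chart, $f(x)-f(p)\ge c\|x-p\|^2$ for some $c>0$ and all $x\in\Omega$ near $p$. We call $f$ *regular* if it has a nondegenerate local minimizer, and *coercive* if its sublevel sets in $\Omega$ are compact. The family $V$ is *admissible* if:

- **(A1)** some member has a unique global minimizer, and this minimizer is nondegenerate;
- **(A2)** every regular member is coercive.

Both conditions hold if $M$ is a submanifold of $\mathbb R^n$, $\Omega$ is compact and $V$ contains the affine functions. Indeed, a point $p\in\Omega$ of largest norm satisfies $p^T(p-x)\ge\frac12\|x-p\|^2$ on $\Omega$.

Let $\nu(V)$ be the supremum of the number of LNG minimizers of a regular member. We count points, so a curve of LNG minimizers gives $\nu(V)=\infty$. Put

$$N(d,\ell)=\frac{(d+1)(d+2)}2+\ell\,(d+1). \tag{1.2}$$

We prove the following.

**(a) The bound.** If $V$ is admissible and $\nu(V)\le\ell$, then $\dim V\le N(d,\ell)$. Thus, whatever the constraints, each LNG minimizer allows at most $d+1$ parameters beyond those of a quadratic model.

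**(b) Sharpness.** For all $d\ge1$ and $\ell\ge0$, some admissible family with $\nu(V)=\ell$ has dimension $N(d,\ell)$.

**(c) The case of equality.** Let $\Omega=M$ be connected and analytic, with $d\ge2$, and let $V$ consist of analytic functions which embed $M$. If equality holds in (a) with $\ell\ge1$, then $V$ is the space of quadratic forms on a variety of minimal degree $\ell+1$, divided by a fixed form. If $\ell\ge2$, it is the family constructed for (b), up to a weight in one variable, and $M$ is not compact.

For closed manifolds, the case $\ell=0$ of (a) is Kuiper's bound for tight immersions [10]. Little and Pohl [11] showed that, for $d\ge2$, equality in that bound characterizes the Veronese manifold, that is, the Rayleigh quotients. The quadratic functions on the $d$-sphere form a space of dimension $N(d,1)$. So the eigenvalue problem and the problem of Martínez are the first two terms of a sequence of extremal families. By (c), in the analytic setting and for $d\ge2$, no later term lives on a compact manifold.

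Several ideas are borrowed. The use of functions with vanishing 2-jet at a minimizer is Kuiper's. The link between one-sided approximation and quadrature formulas, on which Lemma 2.1 rests, is classical (see [5]), and so is the counting of parameters of such formulas (see [7]). Varieties of minimal degree are known to be extremal for sums of squares [4], and their quadratic embeddings arise in the study of secant varieties [6].

Statement (a) is proved in Section 2 and (b) in Section 3. Section 4 derives the algebraic structure of extremal families. Section 5 classifies them for $\ell\ge2$ and draws the consequence for compact feasible sets.

## 2. A Bound for the Dimension of the Family

In this section $V$ is admissible and $\nu(V)\le\ell<\infty$. We fix a linear extension of $V$ to $C^2$ functions on $M$, and a norm on $V$. We write $\delta_x$ for evaluation at $x$. For $p\in\Omega$, let $W_p$ be the space of members whose 2-jet at $p$ vanishes. Then

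$$\dim W_p\ge\dim V-\frac{(d+1)(d+2)}2. \tag{2.1}$$

If $p$ is a nondegenerate local minimizer of $f$, it is also one of $f+g$ for every $g\in W_p$.

We shall use (A2) in the following form. If the vertices of a polytope in $V$ are regular, then its members are *uniformly coercive*: for each $c$ there is a compact set outside of which they all exceed $c$. The reason is that each member is bounded below by the pointwise minimum of the vertices.

The method is to keep a minimizer at level $0$ and push the rest of the graph down against a slightly higher level $\varepsilon$. Every point of contact is then an LNG minimizer.

**Lemma 2.1.** *Let $p$ be a nondegenerate local minimizer of $f\in V$, with $f(p)=0$. Let $O$ be an open neighborhood of $p$, $\varepsilon>0$, $B$ a closed ball in $W_p$, and $\Lambda\in W_p^*$. Assume that:*

*(i) there is a compact $D\subset\Omega$ such that $f+g>\varepsilon$ on $(\Omega\cap\partial O)\cup(\Omega\setminus D)$ for all $g\in B$;*

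*(ii) $f+\hat g>\varepsilon$ on $\Omega\setminus O$ for some $\hat g\in B$;*

*(iii) an interior point $g^*$ of $B$ solves*

$$\text{Minimize }\Lambda(g)\quad\text{s.t. } g\in B,\quad f+g\ge\varepsilon\ \text{ on }\Omega\setminus O. \tag{2.2}$$

*Then the contact set $Z=\{x\in\Omega\setminus O: f(x)+g^*(x)=\varepsilon\}$ has at most $\ell$ points, and $\Lambda=\sum_{z\in Z}c_z\delta_z$ on $W_p$, with $c_z\ge0$.*

**Proof.** By (i), $Z$ does not meet $\overline O$. So its points are local minimizers on $\Omega$ of the regular function $f+g^*$. They are not global, because this function vanishes at $p$. Hence $|Z|\le\ell$.

If $\Lambda$ has no such representation, Farkas' lemma gives $h\in W_p$ with $\Lambda(h)<0$ and $h\ge0$ on $Z$. Adding a small positive multiple of $\hat g-g^*$, we may assume that $h>0$ on $Z$. For small $t>0$ we have $g^*+th\in B$. The last constraint of (2.2) then holds for $g^*+th$ on $D\setminus O$ by compactness, and outside $D$ by (i). This contradicts (iii). □

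**Theorem 2.1.** *If $V$ is admissible and $\nu(V)\le\ell$, then $\dim V\le N(d,\ell)$.*

**Proof.** Take $f_0$ as in (A1), with minimizer $p$ and $f_0(p)=0$. Put $W=W_p$ and $w=\dim W$. By (2.1) it suffices to show that $w\le\ell(d+1)$. We may assume that $w\ge1$.

Choose $x_1,\dots,x_w\in\Omega\setminus\{p\}$ whose evaluations form a basis of $W^*$, and consider the open set

$$Y=\Big\{\sum_{j=1}^w c_j\delta_{x_j}:\ 1<c_j<2\Big\}\subset W^*.$$

There is a constant $R$ such that, for $g\in W$ and $\Lambda\in Y$,

$$\Lambda(g)\le0\ \text{ and }\ (f_0+g)(x_j)\ge0\ \text{ for all } j\quad\Longrightarrow\quad\|g\|\le R. \tag{2.3}$$

In fact, these inequalities give $-f_0(x_j)\le g(x_j)\le2\sum_if_0(x_i)$.

Let $B\subset W$ be the ball of radius $R+1$ about $0$. Its members are uniformly $o(\|x-p\|^2)$ near $p$. So there is a relatively compact open neighborhood $O$ of $p$, containing no $x_j$, such that

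$$f_0+g\ge\tfrac12f_0\quad\text{on }\Omega\cap\overline O,\ \text{ for all } g\in B. \tag{2.4}$$

Since $f_0$ is coercive and vanishes only at $p$, we can choose $\varepsilon_0$ with

$$0<2\varepsilon_0<\min_{\Omega\setminus O}f_0. \tag{2.5}$$

Apply Lemma 2.1 with $f=f_0$, $\varepsilon=\varepsilon_0$ and any $\Lambda\in Y$. Condition (i) follows from (2.4), (2.5) and uniform coercivity, since $B$ lies in a polytope of $W$. Condition (ii) holds with $\hat g=0$. The feasible set of (2.2) is compact and contains $0$, so a solution $g^*$ exists and $\Lambda(g^*)\le0$. By (2.3), $g^*$ is interior to $B$.

Therefore $Y$ lies in the image of the $C^1$ map

$$\Phi:\mathbb R^\ell\times M^\ell\to W^*,\qquad\Phi(c,q)=\sum_{j=1}^\ell c_j\delta_{q_j}. \tag{2.6}$$

If $\ell(d+1)<w$, this image has measure zero, which is impossible because $Y$ is open. □

**Corollary 2.1.** *Let $\Omega$ be a nonempty compact subset of a $d$-dimensional $C^2$ submanifold of $\mathbb R^n$, and let $V$ contain the affine functions. Then some member of $V$ has at least*

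$$\frac{\dim V}{d+1}-\frac{d+2}2$$

*LNG minimizers (possibly infinitely many).*

For example, enlarge the quadratic model on a sphere of $\mathbb R^n$, $n\ge2$, by any $m$ functions of class $C^2$ which are independent modulo quadratics. Then some model has at least $1+m/n$ LNG minimizers.

**Remark.** Theorem 2.1 would be false if only strict minimizers were counted. Independent Rayleigh quotients on $\ell+1$ disjoint projective spaces have at most $\ell$ strict LNG minimizers, and form a space of dimension $(\ell+1)(d+1)(d+2)/2$.

## 3. Families Which Attain the Bound

From now on $k=\ell+1$, so that

$$N(d,\ell)=k(d+1)+\frac{d(d+1)}2. \tag{3.1}$$

Let $T_m$ be the space of forms of degree $m$ in $(\cos\theta,\sin\theta)$. It has dimension $m+1$. Let $M_k$ be the quotient of $\mathbb R\times\mathbb R^{d-1}$ by the identification

$$(\theta,y)\sim(\theta+\pi,(-1)^ky).$$

For even $k$ this is the cylinder $S^1\times\mathbb R^{d-1}$. Let $V_k$ be the space of functions on $M_k$ of the form

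$$A(\theta,y)=y^TGy+2y^Ta(\theta)+b(\theta),\qquad G=G^T,\quad a\in T_k^{\,d-1},\quad b\in T_{2k}. \tag{3.2}$$

For a positive $e\in T_{2k}$, put $V_k/e=\{A/e:A\in V_k\}$. When $d=1$ this is the family $T_{2k}/e$ on the circle $\mathbb R/\pi\mathbb Z$.

**Theorem 3.1.** *The family $V_k/e$ is admissible, has dimension $N(d,\ell)$, and satisfies $\nu(V_k/e)=\nu(T_{2k}/e)$. For $e=1$ this number is $\ell$. So the bound of Theorem 2.1 is attained for all $d\ge1$ and $\ell\ge0$.*

**Proof.** The dimension is $d(d-1)/2+(d-1)(k+1)+2k+1$, which equals (3.1). The function $(\|y\|^2+\sin^2\theta)/e$ gives (A1).

If $A/e$ is regular, restriction to a fixed value of $\theta$ shows that $G$ is positive definite. This gives (A2). Moreover,

$$\frac Ae=\frac{(y+G^{-1}a)^TG\,(y+G^{-1}a)}e+\frac re,\qquad r=b-a^TG^{-1}a\in T_{2k}.$$

Hence the local minimizers of $A/e$ are the points $(\theta,-G^{-1}a(\theta))$ where $\theta$ is a local minimizer of $r/e$. This correspondence respects globality and nondegeneracy, and every $r\in T_{2k}$ occurs. So $\nu(V_k/e)=\nu(T_{2k}/e)$.

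Finally, $r$ is a trigonometric polynomial of degree at most $k$ in $2\theta$. If it is constant, it has no LNG minimizers. Otherwise it has at most $2k$ critical points, hence at most $k$ local minimizers, one of which is global. Thus $\nu(V_k)\le\ell$, and Theorem 2.1 forces equality. □

Members with singular $G$ may have infinitely many LNG minimizers. They are neither regular nor coercive.

## 4. Extremal Families and Varieties of Minimal Degree

We call $V$ an *analytic embedding family* if:

- $\Omega=M$ is a connected real analytic manifold;
- the members of $V$ are analytic;
- $x\mapsto\delta_x$ is an injective immersion of $M$ into $V^*$.

The last condition holds when $M$ is a submanifold of $\mathbb R^n$ and $V$ contains the coordinates. It also holds for $V_k/e$.

Throughout this section $V$ is an admissible analytic embedding family with

$$d\ge2,\qquad\ell\ge1,\qquad\nu(V)\le\ell,\qquad\dim V=N(d,\ell). \tag{4.1}$$

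Nondegeneracy now means zero gradient and positive definite Hessian. So the regular members form an open set, and each has a uniformly coercive neighborhood.

For $P=(p_1,\dots,p_k)\in M^k$, let $J_i(P)$ be the linear map sending $f\in V$ to its 2-jet at $p_i$ and its 1-jets at the other points. By (1.2), it acts between spaces of equal dimension. We call $P$ *unisolvent* if all the maps $J_i(P)$ are bijective.

Let $L(P)$ be the space of members whose 1-jets vanish at $p_1,\dots,p_k$, and let $H_if$ be the Hessian of $f\in L(P)$ at $p_i$. If $P$ is unisolvent, each $H_i$ is an isomorphism of $L(P)$ onto the symmetric $d\times d$ matrices.

We call $P$ *positive* if it is unisolvent and some $f\in L(P)$ has $H_if\succ0$ for all $i$. The positive tuples form an open set. Our first goal is to show that they exist, and that for them a single Hessian decides whether a member of $L(P)$ is nonnegative on $M$.

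**Lemma 4.1.** *Let $P=(p,q_1,\dots,q_\ell)$ be unisolvent. Let $O$ be a relatively compact open neighborhood of $p$ whose closure contains no $q_j$. Let $\mathcal F$ be the set of pairs $(f,\varepsilon)\in V\times(0,\infty)$ such that:*

- *$p$ is a nondegenerate local minimizer of $f$, and $f(p)=0$;*
- *the 1-jet of $f-\varepsilon$ vanishes at each $q_j$;*
- *$f>\varepsilon$ on $\partial O$.*

*Then the pairs with $f\ge\varepsilon$ on $M\setminus O$ form an open and closed subset of $\mathcal F$.*

**Proof.** Closedness is clear. Suppose that $f\ge\varepsilon$ on $M\setminus O$, and let $(f_n,\varepsilon_n)\to(f,\varepsilon)$ in $\mathcal F$. Since $\nu(V)\le\ell$, the $q_j$ are the only points of $M\setminus O$ where $f=\varepsilon$. By unisolvence, a member of $W_p$ is determined by its 1-jets at the $q_j$, and these can be prescribed arbitrarily.

Let $B\subset W_p$ be a ball about $0$, so small that condition (i) of Lemma 2.1 holds, with one set $D$, for all pairs near $(f,\varepsilon)$. A small positive multiple $\hat g$ of a member of $W_p$ equal to $1$ at every $q_j$ satisfies $f+\hat g>\varepsilon$ on $M\setminus O$. Put $\Lambda=\sum_j\delta_{q_j}$. For each $t\in(0,1]$ and large $n$, the function $t\hat g$ is strictly feasible in problem (2.2) for $(f_n,\varepsilon_n)$. So this problem has a solution $g_n$, and $\limsup\Lambda(g_n)\le0$.

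A limit point $g$ of $(g_n)$ satisfies $f+g\ge\varepsilon$ on $M\setminus O$. Thus $g(q_j)\ge0$ for all $j$, and $\Lambda(g)\le0$ gives $g(q_j)=0$. Each $q_j$ is then a local minimizer of $f+g$, so $dg(q_j)=0$. Hence $g=0$, and $g_n\to0$.

By Lemma 2.1, for large $n$ the functional $\Lambda$ is a nonnegative combination of evaluations at no more than $\ell$ contact points of $f_n+g_n$. These points lie in $D$ and can accumulate only at the $q_j$. Testing on $\hat g$ shows that the weights are bounded. Testing on members of $W_p$ equal to $1$ at one $q_j$ and $0$ at the others shows that the total weight near each $q_j$ tends to $1$. So there is exactly one contact point near each $q_j$, and its weight tends to $1$.

By unisolvence, the map $\Phi$ of (2.6) is a local diffeomorphism at $(1,\dots,1,q_1,\dots,q_\ell)$. Hence, for large $n$, the contact points are the $q_j$ themselves. The 1-jets of both $f_n+g_n-\varepsilon_n$ and $f_n-\varepsilon_n$ vanish there, so $g_n=0$. Therefore $f_n\ge\varepsilon_n$ on $M\setminus O$. □

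For a unisolvent $P$, let $h_P\in V$ have the 2-jet of the constant $1$ at $p_1$ and zero 1-jets at $p_2,\dots,p_k$. Note that $1-h_P\in W_{p_1}$.

**Lemma 4.2.** *Let $P$ be unisolvent. Suppose that some $f\in L(P)$ with $H_1f\succ0$ has the following property: for every open neighborhood $O$ of $p_1$,*

$$f-\varepsilon h_P\ge0\ \text{ on } M\setminus O\ \text{ for all small }\varepsilon>0. \tag{4.2}$$

*Then every $\tilde f\in L(P)$ with $H_1\tilde f\succeq0$ is nonnegative on $M$.*

**Proof.** By continuity we may assume that $H_1\tilde f\succ0$. Choose a relatively compact $O$ such that $f$ and $\tilde f$ are positive on $\overline O\setminus\{p_1\}$. For small $\varepsilon$, the pairs

$$\big((1-s)f+s\tilde f+\varepsilon(1-h_P),\ \varepsilon\big),\qquad0\le s\le1,$$

form a path in $\mathcal F$. By (4.2) and Lemma 4.1, $\tilde f-\varepsilon h_P\ge0$ on $M\setminus O$. Let $\varepsilon\to0$. □

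**Lemma 4.3.** *There exists a positive tuple.*

**Proof.** We use the notation of the proof of Theorem 2.1. By (4.1), $w=\ell(d+1)$. The image of $\Phi$ contains $Y$, so by Sard's theorem $\Phi$ has a regular point $(c,q)$. Then $J_1(p,q)$ is bijective. Permuting the points, we see that each $J_i$ is bijective somewhere on the connected analytic manifold $M^k$. Hence almost every tuple is unisolvent.

Every point near $p$ is the unique and nondegenerate global minimizer of a small perturbation of $f_0$. Indeed, gradients can be prescribed, and $f_0$ has a uniformly coercive neighborhood. By Fubini's theorem we may therefore assume from the start that $(p,q)$ is unisolvent for all $q\in M^\ell$ outside a null set $\mathcal N$.

Choose $\Lambda\in Y$ outside the null set $\Phi(\mathbb R^\ell\times\mathcal N)$, and let $g^*$ solve (2.2) at the level $\varepsilon_0$. A representation of $\Lambda$ by fewer than $\ell$ points could be completed with the point $p$, giving a tuple in $\mathcal N$. So the contact set consists of exactly $\ell$ points $q_j$, the tuple $P=(p,q_1,\dots,q_\ell)$ is unisolvent, and $\Lambda=\sum c_j\delta_{q_j}$ with $c_j\ge0$.

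For $0\le\varepsilon\le\varepsilon_0$ put

$$g_\varepsilon=g^*+(\varepsilon-\varepsilon_0)(1-h_P)\in W_p,\qquad f=f_0+g_0.$$

Then $f\in L(P)$, $H_1f\succ0$, and $f_0+g_\varepsilon-\varepsilon=f-\varepsilon h_P$. Let $S$ be the set of $\varepsilon\in(0,\varepsilon_0]$ for which this last function is nonnegative on $M\setminus O$. It is closed in $(0,\varepsilon_0]$ and contains $\varepsilon_0$.

Let $\varepsilon\in S$. By (2.5),

$$\Lambda(g_\varepsilon)=\sum_jc_j\big(\varepsilon-f_0(q_j)\big)\le0.$$

So $\|g_\varepsilon\|\le R$ by (2.3), and $f_0+g_\varepsilon>\varepsilon$ on $\partial O$ by (2.4) and (2.5). Lemma 4.1 now shows that $S$ is open in $(0,\varepsilon_0]$. Hence $S=(0,\varepsilon_0]$.

Letting $\varepsilon\to0$ gives $g_0\in B$, so $f\ge f_0/2$ on $\overline O$. Consequently (4.2) holds for every neighborhood of $p$. By Lemma 4.2, each isomorphism $H_i$ maps the open cone $\{H_1\tilde f\succ0\}$ into the positive semidefinite matrices. The image is open, so it consists of positive definite matrices. □

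**Lemma 4.4.** *Let $P$ be positive, $f\in L(P)$ and $1\le i\le k$. Then $f\ge0$ on $M$ if and only if $H_if\succeq0$.*

**Proof.** Only sufficiency needs proof, and by symmetry we take $i=1$. Let $\bar f\in L(P)$ have all its Hessians $H_j\bar f$ positive definite. We claim that $\bar f>0$ outside $P$.

Otherwise the set $Z=\{x\notin P:\bar f(x)\le0\}$ is nonempty and compact. Choose pairwise disjoint compact neighborhoods of $p_1,\dots,p_k$ and $Z$. The function $\bar f$ is positive on their boundaries. So every member near $\bar f$ is regular and has at least $k+1$ local minimizers. The concave function $g\mapsto\min_Mg$ is finite near $\bar f$, hence differentiable at some nearby $g$. Its derivative there equals $\delta_x$ for every global minimizer $x$ of $g$, so this minimizer is unique. Then $g$ has at least $\ell+1$ LNG minimizers, a contradiction.

Now $\bar f$ satisfies (4.2). Near $p_2,\dots,p_k$ this follows from the Hessians, outside a compact set from uniform coercivity, and on the rest of $M\setminus O$ from the claim. Apply Lemma 4.2. □

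Thus the nonnegative members of $L(P)$ form a copy of the semidefinite cone. We show next that its extreme rays are squares, and that their square roots span a small space.

Fix a positive tuple $P^0$ and a chart around its first point $p$. Let $\mathcal R$ be the ring of germs of analytic functions at $p$. It is an integral domain, and it contains $V$ because $M$ is connected. For a subspace $U\subset\mathcal R$, let $U\cdot U$ be the span of the products of two members of $U$.

**Lemma 4.5.** *There is a subspace $U\subset\mathcal R$ of dimension $d+k$ with $U\cdot U\subset V$. It contains a germ which is nonzero at $p$, and $d$ germs which vanish at $p$ and have independent differentials there.*

**Proof.** For $P$ near $P^0$ and $\xi\in\mathbb R^d\setminus\{0\}$, let $F=F(P,\xi)$ be the member of $L(P)$ with $H_1F=2\xi\xi^T$. It depends analytically on $(P,\xi)$, and

$$F(P,\xi)=\xi^TB(P)\,\xi$$

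for a symmetric matrix $B(P)$ with entries in $L(P)$. By Lemma 4.4, $F\ge0$ and $F$ spans an extreme ray of the cone of nonnegative members of $L(P)$. By the same lemma, every $H_jF$ has rank one.

*Step 1. The map $(P,\xi)\mapsto F$ has constant rank $d+k$.* Let $\dot F$ be its derivative in the direction $(v_1,\dots,v_k,\zeta)$. Differentiating the conditions which define $F$, we get

$$\dot F(p_j)=0,\qquad\nabla\dot F(p_j)=-(H_jF)v_j,$$

$$\nabla^2\dot F(p_1)=2(\zeta\xi^T+\xi\zeta^T)-\nabla^3F(p_1)[v_1].$$

By unisolvence, $\dot F=0$ if and only if all these expressions vanish.

Since $F\ge0$, the cubic term of $F$ at $p_1$ vanishes on $\xi^\perp=\ker H_1F$. So, for $v_1\in\xi^\perp$, the symmetric form $\nabla^3F(p_1)[v_1]$ vanishes on $\xi^\perp\times\xi^\perp$. It therefore equals $2(\zeta\xi^T+\xi\zeta^T)$ for exactly one $\zeta$. Hence the kernel of the derivative projects isomorphically onto

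$$\ker H_1F\oplus\dots\oplus\ker H_kF. \tag{4.3}$$

The rank is $kd+d-k(d-1)=d+k$.

By the constant rank theorem, the fibers of the map form an analytic foliation. Each leaf is immersed in $M^k$ by the projection, with tangent space (4.3). In particular, $F$ vanishes on an analytic hypersurface through each $p_j$, tangent to $\ker H_jF$. Write this hypersurface as $\{z=0\}$, with $z$ a coordinate. As $F\ge0$ and $H_jF\ne0$, locally $F$ is $z^2$ times a positive function. So

$$F(P^0,e_i)=\lambda_i^2,\qquad\lambda_i\in\mathcal R,\quad\lambda_i(p)=0,\quad\nabla\lambda_i(p)=e_i,$$

where $e_1,\dots,e_d$ is the standard basis.

*Step 2. The matrix $B(P)$ has rank at most one at every point of $M$.* It is positive semidefinite at every point. Let $i\ne j$ and $\Delta=B_{ii}B_{jj}-B_{ij}^2$. For each nonzero $\xi$ in the span of $e_i$ and $e_j$, the function $\Delta$ vanishes wherever $F(P,\xi)$ does. So it vanishes on a hypersurface through $p_1$ tangent to $\xi^\perp$.

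If $\Delta\not\equiv0$, the lowest nonzero term of its Taylor series at $p_1$ vanishes on all these hyperplanes. This is impossible, since they cover $\mathbb R^d$. Thus all principal minors of order two vanish, which proves the assertion. It follows that

$$F(P,\alpha)\,F(P,\beta)=\big(\alpha^TB(P)\beta\big)^2\quad\text{on } M. \tag{4.4}$$

*Step 3. Construction of $U$.* For each $j$, the rank one matrices $H_jF(P^0,e_1)$ and $H_jF(P^0,e_2)$ are not proportional, so their kernels are distinct hyperplanes. By (4.3), the projections of the leaves through $(P^0,e_1)$ and $(P^0,e_2)$ meet transversally at $P^0$. The projections of nearby leaves therefore also meet near $P^0$.

Take a small neighborhood $\mathcal P$ of $P^0$ and small neighborhoods $\Xi_i$ of $e_i$, and put $\mathcal S_i=F(\mathcal P\times\Xi_i)$ for $i=1,2$. We have just seen that any $F'\in\mathcal S_1$ and $F''\in\mathcal S_2$ can be written as $F(P,\alpha)$ and $F(P,\beta)$ with the same $P$. By (4.4),

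$$F'F''\ \text{ is the square of a member of } V. \tag{4.5}$$

Take $F''=\lambda_2^2$. Since $\lambda_2$ is a coordinate function, it is prime in $\mathcal R$, and (4.5) shows that $F'$ is a square in $\mathcal R$. The same holds for the members of $\mathcal S_2$. Let $U_i\subset\mathcal R$ be the span of the square roots of the members of $\mathcal S_i$. By (4.5), the product of a member of $U_1$ and a member of $U_2$ lies in $V$.

For $P\in\mathcal P$ write $B_{11}(P)=\mu_1^2$, and put $\mu_j=B_{1j}(P)/\mu_1$ in the field of fractions of $\mathcal R$. By Step 2, $F(P,\xi)=(\sum_j\xi_j\mu_j)^2$. Whether $\xi$ ranges over $\Xi_1$ or over $\Xi_2$, these square roots span the same space, namely the span of $\mu_1,\dots,\mu_d$. Hence $U_1=U_2$. Call this space $U$. Then $U\cdot U\subset V$ and $\lambda_1,\dots,\lambda_d\in U$.

If $P$ is obtained from $P^0$ by moving $p$ to $p+te_1$, then $F(P,e_1)(p)=t^2+O(t^3)$. So some member of $U$ is nonzero at $p$.

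*Step 4. The dimension of $U$.* Let $I$ be the space of members of $V$ which vanish on the zero set of $F_1=F(P^0,e_1)$. If $\mu^2=F''\in\mathcal S_2$, then $h=\lambda_1\mu\in V$ satisfies $h^2=F_1F''$ on all of $M$. Thus $\lambda_1U\subset I$.

At the $j$-th point of $P^0$, a member $h$ of $I$ vanishes and its differential annihilates $\ker H_jF_1$. So $I\cap L(P^0)$ has codimension at most $k$ in $I$. For $h\in I\cap L(P^0)$, the form $H_1h$ vanishes on $e_1^\perp\times e_1^\perp$, and such forms make up a space of dimension $d$. Therefore $\dim U\le\dim I\le d+k$.

Conversely, the image of $U$ under the map $\mu\mapsto\mu^2$ contains $\mathcal S_1$, which by Step 1 contains a manifold of dimension $d+k$. So $\dim U=d+k$. □

We need one fact from algebraic geometry (see [15] and [4, Section 3]). Let $X\subset\mathbb{CP}^r$ be an irreducible variety of dimension $n$, contained in no hyperplane. Then the quadratic forms, modulo those vanishing on $X$, form a space of dimension at least

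$$(n+1)(r+1)-\frac{n(n+1)}2. \tag{4.6}$$

Equality holds if and only if $X$ has *minimal degree*, that is, $\deg X=r-n+1$.

**Theorem 4.1.** *Let $V$ be an admissible analytic embedding family satisfying (4.1). Then there are:*

- *a real variety $X\subset\mathbb P^{d+\ell}$ of dimension $d$ and minimal degree $\ell+1$, with Zariski dense real points,*
- *an injective analytic immersion $\varphi:M\to\mathbb{RP}^{d+\ell}$ with image in $X$,*
- *a real quadratic form $E$ with no zeros on $\varphi(M)$,*

*such that*

$$V=\{(A/E)\circ\varphi:\ A\text{ is a real quadratic form}\}. \tag{4.7}$$

**Proof.** Let $u=(u_0,\dots,u_r)$ be a basis of $U$, where $r=d+\ell$. Let $X$ be defined by the homogeneous complex polynomials which vanish on $u$. Since $\mathcal R\otimes\mathbb C$ is an integral domain, $X$ is irreducible. It lies in no hyperplane, and its real points are Zariski dense. By Lemma 4.5, $d$ ratios of members of $U$ form a local coordinate system, so $n=\dim X\ge d$.

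The quadratic forms restricted to $X$ have dimension $\dim U\cdot U\le N(d,\ell)$. On the other hand, (4.6) increases strictly with $n$ for $n\le r$, and equals $N(d,\ell)$ at $n=d$. Hence $n=d$, $U\cdot U=V$, and $X$ has minimal degree.

Every $f\in V$ is now of the form $A(u)$ for a quadratic form $A$. For $x\in M$, the linear functional $A\mapsto f(x)$ is given by a symmetric matrix $\Psi(x)$, analytic in $x$. It is nonzero because $1\in V$. Near $p$ we have $\Psi=uu^T$, so by analyticity $\Psi$ has rank one everywhere. Let $\varphi(x)$ be its range. The equations of $X$ hold for $\varphi$ near $p$, hence on $M$.

Choose $E$ with $E(u)=1$. Then $E$ has no zeros on $\varphi(M)$ and (4.7) holds. Finally, $x\mapsto\delta_x$ factors through $\varphi$, so $\varphi$ is an injective immersion. □

For $\ell=1$ the variety $X$ is a quadric hypersurface. The problem of Martínez is the case where $X$ is a sphere and $E$ is the square of the homogenizing variable.

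## 5. Extremal Families With Two or More LNG Minimizers

**Theorem 5.1.** *Let $d\ge2$, $\ell\ge2$ and $k=\ell+1$. Let $V$ be an admissible analytic embedding family on a $d$-dimensional manifold $M$. The following are equivalent:*

*(i) $\nu(V)\le\ell$ and $\dim V=N(d,\ell)$.*

*(ii) An analytic diffeomorphism $M\to M_k$ identifies $V$ with $V_k/e$, for some positive $e\in T_{2k}$ with $\nu(T_{2k}/e)\le\ell$.*

**Proof.** By Theorem 3.1, (ii) implies (i). Assume (i), and take $X,\varphi,E$ from Theorem 4.1.

*Step 1. The possible varieties.* By the theorem of del Pezzo and Bertini [8], a variety of minimal degree $k\ge3$ is a possibly trivial cone over the Veronese surface or over a smooth rational normal scroll. Rational normal curves count as scrolls.

Since the real points of $X$ are dense, the standard coordinates can be chosen real (cf. [4]). Indeed, the vertex is real, and a real form of a projective line or plane which has real points is the standard one. The ruling of a smooth scroll of degree at least three is unique, hence real, and vector bundles on the projective line split over $\mathbb R$.

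Consequently, on some open subset of $M$ there are analytic coordinates in which $V=(U_0\cdot U_0)/E$, with $E>0$, and $U_0$ is spanned by one of the following lists:

$$1,\ t,\ s,\ t^2,\ ts,\ s^2,\ y_1,\dots,y_{d-2}; \tag{5.1}$$

$$t^j\ \ (0\le j\le a_0),\qquad y_it^j\ \ (1\le i\le d-1,\ 0\le j\le a_i). \tag{5.2}$$

In (5.2), $a_0\ge a_1\ge\dots\ge a_{d-1}\ge0$ and $\sum a_i=k$. Both spaces are invariant under translations, so we may assume that the open set contains the origin.

*Step 2. Only (5.2) with $a_1=0$ can occur.* Below, $z$ denotes the vector of the coordinates that are not named, and $\eta>0$ is small.

Suppose that (5.1) holds, or that (5.2) holds with $a_0\ge2$ and $a_1\ge1$. In the latter case put $s=y_1$. Then $U_0\cdot U_0$ contains

$$A_\varepsilon=t^2\big(s^2+(t-\eta)^2-\varepsilon\big)+\|z\|^2.$$

The function $A_0/E$ has a nondegenerate minimizer at $(t,s,z)=(\eta,0,0)$. So $A_\varepsilon/E$ is regular for small $\varepsilon>0$, and it is negative at that point. If $\varepsilon<\eta^2$, all the points $(0,s,0)$ near the origin are local minimizers with value $0$. This contradicts $\nu(V)<\infty$.

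Since $k\ge3$, the only other case with $a_1\ge1$ is $a_0=a_1=a_2=1$. Put $s=y_1$ and $v=y_2$, and take

$$A_\varepsilon=t^2\big(s^2+(v-\eta)^2-\varepsilon\big)+v^2(t-\eta)^2+\|z\|^2.$$

The same argument applies, with the nondegenerate minimizer at $(t,s,v,z)=(\eta,0,\eta,0)$ and the LNG minimizers at $(0,s,0,0)$.

Hence $X$ is a cone over the rational normal curve of degree $k$. Its real points outside the vertex are

$$[\cos^k\theta:\cos^{k-1}\theta\sin\theta:\dots:\sin^k\theta:y].$$

They form a copy of $M_k$, on which the quadratic forms are the functions (3.2).

*Step 3. $\varphi$ is a diffeomorphism onto $M_k$.* Suppose that $\varphi(x)$ lies in the vertex. In an affine chart centered there, the real part of $X$ is the product of $\mathbb R^{d-2}$ with the affine cone over the curve. This set is a closed cone, so it contains the $d$-dimensional image of $d\varphi(x)$. The curve would then contain a line, which is false. Thus $\varphi$ is an open embedding of $M$ into $M_k$. Since $M$ is connected, $E>0$ on its image.

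Suppose that the image has a boundary point $(\bar\theta,\bar y)\in M_k$. Choose $(\theta_0,y_0)$ in the image with $\theta_0\not\equiv\bar\theta\pmod\pi$, and put

$$A=\|y-y_0\cos^k(\theta-\theta_0)\|^2+\sin^2(\theta-\theta_0)-\tau\sin^4(\theta-\theta_0).$$

For every $\tau$, the function $A/E$ has a nondegenerate local minimizer at $(\theta_0,y_0)$. For large $\tau$ it is negative at all points of the image near $(\bar\theta,\bar y)$, so it is not coercive on $M$. This contradicts (A2). As $M_k$ is connected, $\varphi$ is onto.

*Step 4. The denominator.* Write $E=y^TG_0y+2y^T\bar a(\theta)+e(\theta)$, which is positive on $M_k$. The function $(\|y\|^2+\sin^2\theta)/E$ is regular, hence coercive. Letting $y\to\infty$ along rays, we obtain $G_0=0$. Positivity then forces $\bar a=0$. So $V=V_k/e$, and $\nu(T_{2k}/e)=\nu(V)\le\ell$ by Theorem 3.1. □

The manifold $M_k$ is not compact when $d\ge2$. This settles when the bound can be attained on a compact analytic constraint manifold.

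**Corollary 5.1.** *Let $d\ge1$ and $\ell\ge0$. An analytic embedding family with $\nu(V)\le\ell$ and $\dim V=N(d,\ell)$ exists on some compact $d$-dimensional manifold if and only if $d=1$ or $\ell\le1$.*

**Proof.** On a compact manifold such a family is admissible, since it consists of the affine functions on the image of $x\mapsto\delta_x$. So Theorem 5.1 excludes the case $d\ge2$, $\ell\ge2$.

For $d=1$ take $T_{2\ell+2}$ on the circle. For $\ell=0$ take the Rayleigh quotients on $\mathbb{RP}^d$. For $\ell=1$ take the quadratic functions on the sphere, which have at most one LNG minimizer by [12]. □

Two questions remain open. We do not know the largest dimension of a family with $\nu(V)\le\ell$ on a compact manifold when $d\ge2$ and $\ell\ge2$. Nor do we know whether Theorems 4.1 and 5.1 hold without analyticity.
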